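# Learning coefficients of empirical Bayes covariance estimators with almost duplicated eigenvalues in any dimension

Claude

*Autonomous unpublished manuscript*

*A covariance matrix can be estimated by keeping the sample eigenvectors and choosing the eigenvalues that maximize the likelihood averaged over all rotations. Shimomura and Ikeda approximated the learning coefficient of this estimator for two variables and found numerically that it is not monotonic in the eigenvalue gap. We treat any number $D\ge2$ of Gaussian variables. For every sample size $N\ge2D$ and every positive definite covariance matrix, $N$ times the Stein risk of the unconstrained estimator lies between absolute multiples of $D+\Phi$ and $D\log D+\Phi$, where $\Phi$ is an explicit weighted count of the pairs of distinguishable eigenvalues. For fixed $D$, $N\to\infty$ and gaps of order $N^{-1/2}$, we obtain the exact learning coefficient. We prove that it is non-monotonic along every ray of distinct eigenvalues for the unconstrained estimator, and along the spiked ray for the estimator constrained to one spike.*

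**Keywords:** Covariance matrix, Empirical Bayes, Marginal likelihood, Learning coefficient

## I. INTRODUCTION

Many signal models have a covariance matrix whose eigenvalues nearly coincide. The associated eigenvectors are then poorly determined, but they also have little influence on the matrix. The sample covariance matrix takes no advantage of this, since its Stein risk is the same for every population.

Shrinkage estimators can take advantage of it. Their limiting losses in high dimension are known for a fixed number of spikes [1, 2] and for convergent spectral distributions [3]. Finite-sample results include minimax rates over spiked classes [4] and oracle inequalities for a penalized estimator [5].

An estimator without tuning parameters is obtained by giving the eigenvectors the uniform prior and maximizing the marginal likelihood. Its classical large-sample expansion assumes fixed distinct eigenvalues [6, 7]. The same prior underlies the recent hierarchical method of Yekutieli et al. [8], whose risk is studied by simulation. The work closest to ours is that of Shimomura and Ikeda [9]. They restricted the maximization to spiked matrices and derived an approximate learning coefficient for $D=2$ as $N\to\infty$. Its numerical evaluation showed a rise followed by a fall. They left higher dimensions and general spectra open, because the marginal likelihood is then a hypergeometric function of matrix argument.

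This paper addresses both questions by using the inequalities that a maximizer satisfies, in place of a formula for the likelihood. Theorem 2 bounds the risk from both sides at each covariance matrix, for finite $D$ and $N\ge2D$, with no assumption on gaps, multiplicities or condition number. The bounds differ by at most a factor of order $\log D$. Theorem 3 gives the exact limit for fixed $D$, together with expansions that prove the non-monotonicity stated in the abstract.

Several ideas in the proofs come from elsewhere. Controlling a maximum likelihood estimator by tests and a measure of model size is classical [10], and our measure is a restricted form of Shtarkov's integral [11]. We bound it using the second moment method [12], low-degree Hermite expansions [13] and invariant polynomials, which also organize the likelihood in orbit recovery [14]. Our test is a truncated relative of John's sphericity test [15], analyzed by the concentration argument of [16].

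## II. PRELIMINARIES

Let $X_1,\dots,X_N$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^D$, where $\Sigma$ is positive definite, $D\ge2$ and $N\ge2D$. The eigenvalues of $\Sigma$ form $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_D)$, and
$$S=\frac1N\sum_{k=1}^N X_kX_k^T=U\operatorname{diag}(\ell_1\ge\dots\ge\ell_D)\,U^T .$$
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $dV$ for the Haar probability measure on the orthogonal group.

The marginal likelihood of a positive definite matrix $\Gamma$ is
$$p_\Gamma(X)=\det(2\pi\Gamma)^{-N/2}\int\exp\Big[-\frac N2\operatorname{tr}\Gamma^{-1}V^TSV\Big]dV. \tag{1}$$
It depends only on the eigenvalues of $\Gamma$ and $S$. We study two estimators of the form $\hat\Sigma=U\hat\Lambda U^T$.

- In the **full estimator**, $\hat\Lambda$ maximizes (1) over all diagonal matrices with $\hat\lambda_1\ge\dots\ge\hat\lambda_D>0$.
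- In the **spiked estimator** of [9], the constraint $\hat\lambda_2=\dots=\hat\lambda_D$ is added.

They coincide for $D=2$. Maximizers exist because (1) is at most $\prod_i (2\pi g_i)^{-N/2}e^{-N\ell_D/(2g_i)}$, where $g_i$ are the eigenvalues of $\Gamma$. If there are several, we take the lexicographically largest. Both estimators are equivariant under rotation and scaling.

As in [9], the loss is half of Stein's loss,
$$\mathrm{KL}(\Sigma\|\hat\Sigma)=\tfrac12\big(\operatorname{tr}\Sigma^{-1}\hat\Sigma-\log\det\Sigma^{-1}\hat\Sigma-D\big).$$
We put $\kappa_N(\Sigma)=N\,E[\mathrm{KL}(\Sigma\|\hat\Sigma)]$. The learning coefficient is the limit of $\kappa_N$.

## III. MAIN RESULTS

The first result is deterministic. Its first part says that, under the fitted posterior, the Laplace transform of the rotated sample is dominated by that of a Wishart matrix. All proofs are in the Appendix.

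**Proposition 1.** *Let $\hat\Lambda$ belong to the full estimator. Put $A=\hat\Lambda^{-1/2}V^TSV\hat\Lambda^{-1/2}$, and let $Q$ be the distribution of $V$ with density proportional to $\exp(-\frac N2\operatorname{tr}A)$.*

*(i) $E_Q\exp(\frac N2\operatorname{tr}TA)\le\det(I-T)^{-N/2}$ for every symmetric $T<I$.*

*(ii) $E_QA=I$. Moreover, $\operatorname{tr}\hat\Lambda=\operatorname{tr}S$ and $\ell_D\le\hat\lambda_i\le\ell_1$, and these two facts also hold for the spiked estimator.*

*(iii) $\operatorname{tr}S^2\le(1+1/N)\operatorname{tr}\hat\Lambda^2+(\operatorname{tr}S)^2/N$.*

*(iv) $|\log(\hat\lambda_i/\ell_i)|\le K\sqrt{D/N}$ for all $i$, where $K$ is an absolute constant.*

### A) Finite numbers of variables and observations

Define
$$\Phi=\sum_{i<j}\min\Big\{1,\ \frac ND\log^2\frac{\lambda_i}{\lambda_j}\Big\}. \tag{2}$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $D\ge2$, all $N\ge2D$ and all positive definite $\Sigma$, the full estimator satisfies*
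$$\frac1C\,(D+\Phi)\ \le\ \kappa_N(\Sigma)\ \le\ C\,(D\log D+\Phi). \tag{3}$$

Thus $\kappa_N$ has the exact order $\Phi$ whenever $\Phi\ge D\log D$. Suppose that the distinct eigenvalues have multiplicities $m_b$ and logarithmic gaps of at least $\sqrt{D/N}$. Then $\Phi=(D^2-\sum_bm_b^2)/2$, which is the number of identifiable eigenvector parameters. Formula (2) extends this count to almost duplicated eigenvalues.

For example, if all but $k$ eigenvalues are equal, then $\kappa_N\le CD(k+\log D)$. This holds however large or small those $k$ eigenvalues are, and the estimator is not told $k$. For the sample covariance matrix, the corresponding quantity has order $D^2$.

### B) Exact learning coefficient and non-monotonicity

Now fix $D$ and put $\varepsilon=\sqrt{2/N}$. Let $\mathcal H$ be the space of traceless symmetric matrices, of dimension $q=D(D+1)/2-1$, and let $G$ be a standard Gaussian vector in $\mathcal H$. For a unit vector $v$, put $P_v=vv^T-I/D$.

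For the full estimator, let $\mathcal C$ be the cone of traceless diagonal matrices with nonincreasing entries. For the spiked estimator, let $\mathcal C=\{bP_{e_1}:b\ge0\}$. Define
$$F(Y,h)=\log\int e^{\langle Y,VhV^T\rangle}dV-\frac{|h|^2}2,\qquad Y\in\mathcal H,\ h\in\mathcal C.$$

**Theorem 3.** *Fix $D\ge2$. Statements (i) and (ii) hold for each of the two estimators.*

*(i) If $Y\in\mathcal H$ has distinct eigenvalues and ordered eigenvector matrix $U$, then $\delta(Y)=\lim_{N\to\infty}(\hat\Sigma(I+\varepsilon Y)-I)/\varepsilon$ exists. It equals $UhU^T$ for a maximizer $h$ of $F(Y,\cdot)$ on $\mathcal C$. In the spiked case the maximizer is unique for almost every $Y$. If $\Sigma_N\propto I+\varepsilon H_N$ and $H_N\to H$ in $\mathcal H$, then*
$$\kappa_N(\Sigma_N)\to\kappa(H):=\tfrac12+\tfrac12E|\delta(H+G)-H|^2. \tag{4}$$

*(ii) The function $\kappa$ is real analytic, and $\kappa(H)=\kappa(0)+\beta|H|^2+O(|H|^3)$ as $H\to0$, with $\beta>0$.*

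*(iii) For the full estimator, if $H$ has distinct eigenvalues $\eta_1,\dots,\eta_D$, then as $\theta\to\infty$,*
$$\kappa(\theta H)=\frac{D(D+1)}4+\frac1{4\theta^2}\sum_{i<j}\frac1{(\eta_i-\eta_j)^2}+o(\theta^{-2}). \tag{5}$$

*(iv) For the spiked estimator, as $\theta\to\infty$,*
$$\kappa(\theta P_v)=\frac{D+1}2+\frac{2D-3}{4\theta^2}+o(\theta^{-2}). \tag{6}$$

The closest precedent for (5) is Sheena's second-order variance formula for bias-corrected sample eigenvalues at a fixed simple spectrum [17], which also involves inverse squared gaps.

**Corollary 4.** *Fix $D\ge2$ and an estimator and ray as in (iii) or (iv). The learning coefficient increases strictly near $\theta=0$, attains its maximum over $[0,\infty)$ at some $\theta>0$, and approaches its limit from above. For all sufficiently large $N$, $\kappa_N$ is also non-monotonic along the ray.*

For $D=2$ we can compare (4) with [9] in the notation of that paper. The normalized population gap is $c=2|H|$. The sample gap $d=2|H+G|$ has density $\frac d4e^{-(c^2+d^2)/8}I_0(cd/4)$, and the fitted gap $e\ge0$ maximizes $\log I_0(de/4)-e^2/8$. Given $d$, the cosine of the angle between $H$ and $H+G$ has mean $A(cd/4)$, where $A=I_1/I_0$ is the ratio of modified Bessel functions. Subtracting from (4) the same formula with $\delta(Y)=Y$ gives
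$$2\kappa=3+\frac c2\,E\big[(d-e)A(cd/4)\big]-\frac14E[d^2-e^2].$$
The approximation in [9, (22)] has $A(c^2/4)$ in place of $A(cd/4)$. By (6), $2\kappa=3+c^{-2}+o(c^{-2})$.

## IV. DISCUSSION

Duplication affects the risk in two ways. At the level of orders of magnitude it helps: up to the logarithm in (3), the full estimator pays only for the eigenvalues and for the pairs counted by $\Phi$. In the quadratic version of the loss, no orthogonally equivariant estimator avoids the term $\Phi$, as (A.9) shows. At a finer level, large but finite normalized gaps cost more than infinite ones, by (5) and (6).

We have not determined whether the factor $\log D$ in (3) is necessary, and the range $N<2D$ is not covered. Corollary 4 does not assert that the curve has only one peak. We have also not addressed the computation of the maximizer.

## APPENDIX

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We put
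$$\gamma=\sqrt{D/N},\quad \psi(z)=z-1-\log z,\quad W=\Sigma^{-1/2}S\Sigma^{-1/2},\quad \hat W=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}.$$
The inequalities of Weyl, Cauchy and Mirsky used below can be found in [19].

### Proof of Proposition 1

**Lemma A1.** *Let $A$ be a random positive definite $D\times D$ matrix. Suppose that $Ee^{Nz\,x^TAx/2}\le(1-z)^{-N/2}$ for all unit vectors $x$ and all $z<1$. Then, for $u>0$,*
$$P\big(\max\{\|A-I\|,\|\log A\|\}>u\big)\le\exp\big(CD-cN\min\{u,u^2\}\big). \tag{A.1}$$

*Proof.* Chernoff's bound shows that $e^{-N\psi(y)/2}$ bounds $P(x^TAx\ge y)$ for $y>1$ and $P(x^TAx\le y)$ for $0<y<1$. For $\rho\le1$, the sphere has a $\rho$-net with at most $(3/\rho)^D$ points. On a $1/4$-net, $\|A-I\|\le2\max_x|x^T(A-I)x|$. This proves the bound for $\|A-I\|$.

The bound for $\log\lambda_{\max}(A)$ follows. So does the bound for $-\log\lambda_{\min}(A)$ when $u\le u_0$, for any absolute constant $u_0$.

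Finally, suppose that $\|A\|\le1+u$ and $\lambda_{\min}(A)\le e^{-u}$. A net with $\rho^2=e^{-u}/(1+u)$ then contains a point with $x^TAx\le4e^{-u}$. Since $D\le N/2$, this has probability at most
$$\big(9(1+u)e^u\big)^{N/4}\big(4e^{1-u}\big)^{N/2}\le e^{-Nu/8}$$
for $u\ge u_0$, if $u_0$ is large enough. ∎

For $z\ge1$ and $u=z\gamma$, the right side of (A.1) is at most $e^{CD-cDz}$. We fix $K\ge1$ so that this is at most $e^{-D}$ at $z=K$. The lemma applies in particular to $W$.

To prove (i), let $\Gamma^{-1}=\hat\Lambda^{-1/2}(I-T)\hat\Lambda^{-1/2}$. Then
$$1\ge p_\Gamma/p_{\hat\Lambda}=\det(I-T)^{N/2}\,E_Q\exp\big(\tfrac N2\operatorname{tr}TA\big).$$
Equality holds at $T=0$. Expanding the logarithm there gives $E_QA=I$ and $\operatorname{Var}_Q(\operatorname{tr}TA)\le2|T|^2/N$.

The first relation says that $\hat\Lambda=E_QV^TSV$, which proves (ii) for the full estimator. For the spiked estimator with $\hat\lambda_1>\hat\lambda_2$, stationarity says that $\hat\lambda_1$ is the posterior mean of $(V^TSV)_{11}$ and that $\hat\lambda_2$ is the posterior mean of the average of the other diagonal entries. If $\hat\lambda_1=\hat\lambda_2$, both equal $\operatorname{tr}S/D$. This completes (ii).

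The second relation gives $\operatorname{Var}_QA_{ij}\le(1+\delta_{ij})/N$. Substituting this into $\operatorname{tr}S^2=\sum_{i,j}\hat\lambda_i\hat\lambda_jE_QA_{ij}^2$ proves (iii).

By (i), Lemma A1 applies under $Q$. Hence some $V$ satisfies $e^{-K\gamma}\hat\Lambda\le V^TSV\le e^{K\gamma}\hat\Lambda$. Comparing ordered eigenvalues proves (iv). ∎

### Size of the model near the identity

Let $D/2<m\le D$, and let $E_0$ denote expectation for a standard Gaussian $m\times N$ matrix $Z$. For a symmetric $m\times m$ matrix $B$ with $\|B\|<1$, put $L_B=p_{I+B}/p_I$, where (1) is taken in dimension $m$.

**Lemma A2.** *Let $s\ge1$, and let $\mathcal B$ be a set of traceless symmetric matrices with $\|B\|\le\gamma/12$ and $|B|^2\le s\gamma^2$. For every measurable $\varphi$ with $0\le\varphi\le1$,*
$$E_0\Big[\varphi\sup_{B\in\mathcal B}L_B\Big]\le e^{Cs}\Big(\sup_{B\in\mathcal B}E_0[\varphi L_B]+e^{-s^2}\Big).$$

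*Proof. Step 1: a Haar integral.* We show that, for traceless $B$ with $N\|B\|^2\le m/16$,
$$\int e^{N\langle B,VBV^T\rangle}dV\le\exp\big(32N^2|B|^4/m^2\big). \tag{A.2}$$
We use Gaussian comparison through the polar decomposition, as in [18]. Write a standard Gaussian $m\times m$ matrix as $R=VP$. Here $V$ is Haar distributed and independent of $P=(R^TR)^{1/2}$.

The map $B\mapsto E[PBP]$ on symmetric matrices is self-adjoint, commutes with orthogonal conjugation and sends $I$ to $mI$. It therefore acts as a scalar $\alpha$ on the irreducible subspace of traceless matrices. Its trace is $\frac12E[(\operatorname{tr}P)^2+\operatorname{tr}P^2]$, so
$$\alpha=\frac{E(\operatorname{tr}P)^2+m^2-2m}{m^2+m-2}.$$
Since $E\operatorname{tr}P^2=m^2$ and $E\operatorname{tr}P^4=m^2(2m+1)$, Hölder's inequality gives $(E\operatorname{tr}P)^2\ge m^3/3$. Hence $\alpha\ge m/4$.

Let $b_i$ be the eigenvalues of $B$. By Jensen's inequality conditional on $V$, the left side of (A.2) is at most
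$$Ee^{(N/\alpha)\langle B,RBR^T\rangle}=\prod_{i,j}(1-2Nb_ib_j/\alpha)^{-1/2}.$$
Now (A.2) follows from $\sum_ib_i=0$ and the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

*Step 2: the second moment.* Let $B\in2\mathcal B$, so that $N\|B\|^2\le D/36\le m/16$. Put $M=BVBV^T$. Gaussian integration gives $E_0L_B^2=\int\det(I-M)^{-N/2}dV$. Since $\|M\|\le1/2$,
$$-\log\det(I-M)\le\operatorname{tr}M+|M|^2=\langle B,VBV^T\rangle+\langle B',VB'V^T\rangle+|B|^4/m,$$
where $B'$ is the traceless part of $B^2$. We have $\|B'\|\le\|B\|$ and $|B'|\le|B|$. The Cauchy–Schwarz inequality and (A.2) thus give $E_0L_B^2\le e^{Cs^2}$.

*Step 3: truncation.* The Hermite coefficients of $L_B$ are generated by
$$E_0\big[L_B\,e^{\langle\Theta,Z\rangle-|\Theta|^2/2}\big]=\int\exp\big(\tfrac12\operatorname{tr}\Theta^TVBV^T\Theta\big)\,dV.$$
Hence only even degrees occur. The component $L_{B,j}$ of degree $2j$ is a homogeneous, conjugation-invariant polynomial of degree $j$ in $B$. Such scalar polynomials are spanned by the products $\prod_k\operatorname{tr}B^{j_k}$ over the partitions of $j$. Consequently all $L_{B,j}$ lie in one space $\mathcal F_j$ of functions of $Z$, whose dimension is at most the number of partitions, and hence at most $e^{3\sqrt j}$.

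Let $R_j$ be the square root of the sum of squares of an orthonormal basis of $\mathcal F_j$. Then $E_0R_j\le e^{3\sqrt j/2}$. For $B\in\mathcal B$, Step 2 gives
$$|L_{B,j}|=2^{-j}|L_{2B,j}|\le2^{-j}e^{Cs^2}R_j.$$
Take $j_0=\lceil C's^2\rceil$ with $C'$ a large absolute constant, and put $\bar L_B=\sum_{j\le j_0}L_{B,j}$. Summing over $j>j_0$ yields
$$E_0\sup_{B\in\mathcal B}|L_B-\bar L_B|\le e^{-s^2}. \tag{A.3}$$
By continuity in $B$, the suprema may be taken over a countable dense subset.

*Step 4: the truncated family.* The functions $\bar L_B$ span a subspace of $L^1(\varphi\,dP_0)$ of dimension $n\le(j_0+1)e^{3\sqrt{j_0}}\le e^{Cs}$. Auerbach's lemma provides a basis of unit vectors in which every coordinate of a vector is bounded by the norm of that vector. Hence
$$E_0\big[\varphi\sup_B|\bar L_B|\big]\le n\sup_BE_0\big[\varphi|\bar L_B|\big].$$
Applying (A.3) on both sides proves the lemma. ∎

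### Proof of the upper bound in Theorem 2

For a positive definite matrix $\Gamma$ with eigenvalues $g_i$, put
$$\nu(\Gamma)=\sum_i\min\{1,\gamma^{-2}\log^2g_i\}.$$
We have $\sum_j\nu(\Lambda/\lambda_j)=2\Phi$. By equivariance we may therefore assume that $\Sigma=\Lambda$, that some $\lambda_j$ equals 1, and that
$$r:=\nu(\Lambda)\le2\Phi/D. \tag{A.4}$$

*Step 1: reduction to $\nu(\hat\Lambda)$.* Proposition 1(iv) gives $e^{-K\gamma}W\le\hat W\le e^{K\gamma}W$. Taylor's theorem gives
$$\mathrm{KL}(\Sigma\|\hat\Sigma)\le\max\{1,\|\hat W\|\}\,|\log\hat W|^2. \tag{A.5}$$
Let $\Omega=\{\|\log W\|\le K\gamma\}$, so that $P(\Omega^c)\le e^{-D}$. By (A.1) and (A.5), $N\cdot\mathrm{KL}$ has $L^2$ norm at most $CD^2$. Thus $\Omega^c$ contributes at most $C$ to $\kappa_N$. On $\Omega$, (A.5) gives $N\cdot\mathrm{KL}\le CD\,\nu(\hat W)$.

By the multiplicative Weyl inequality, the eigenvalues of $\hat W$ with indices $2i-1$ and $2i$ are at most $\lambda_i(\Lambda^{-1})\hat\lambda_i$. The analogous statement holds for the inverse matrices. Hence $\nu(\hat W)\le4r+4\nu(\hat\Lambda)$, and
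$$\kappa_N\le C+CD\big(r+E[\nu(\hat\Lambda)1_\Omega]\big). \tag{A.6}$$

For $t\ge1$, let $\mathcal G_t$ be the set of diagonal matrices $\Gamma$ with $t\le\nu(\Gamma)<2t$ and $|\log(g_i/\lambda_i)|\le2K\gamma$ for all $i$. On $\Omega$, the matrix $\hat\Lambda$ satisfies the second condition. We shall bound $P(\hat\Lambda\in\mathcal G_t)$.

*Step 2: rounding.* For $\Gamma\in\mathcal G_t$, let $\mathcal I=\{i:|\log g_i|>\gamma/48\}$. If this set has at least $D/2$ elements, replace it by the set of all indices. In either case $\#\mathcal I\le Ct$.

For $i\in\mathcal I$, round $\log g_i$ to a nearest multiple of $\gamma/D$. Multiply the remaining $g_i$, if any, by a common factor that rounds the logarithm of their arithmetic mean in the same way. The result has the form
$$\Gamma'=\Gamma'_{\mathcal I}\oplus\tau(I+B),\qquad \operatorname{tr}B=0,\quad\|B\|\le\gamma/12,\quad|B|^2\le4t\gamma^2.$$
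Let $\mathcal G_t'$ be the set of these matrices. Each $\log g_i$ has moved by at most $\gamma/D$, so $\nu(\Gamma')\ge t-2$.

We partition $\mathcal G_t'$ into cells according to $(\mathcal I,\Gamma'_{\mathcal I},\tau)$. Each rounded number has at most $CD$ possible values, so there are at most $e^{Ct\log D}$ cells.

If $\Gamma'$ is the rounding of $\hat\Lambda$, then Jensen's inequality and $E_QA=I$ give
$$\log\frac{p_{\Gamma'}}{p_{\hat\Lambda}}\ge-\frac N2\sum_i\psi(\hat\lambda_i/g_i')\ge-1.$$
Since $p_\Lambda\le p_{\hat\Lambda}$, it follows that
$$\hat\Lambda\in\mathcal G_t\quad\Longrightarrow\quad p_\Lambda(X)\le e\sup_{\Gamma\in\mathcal G_t'}p_\Gamma(X). \tag{A.7}$$

*Step 3: a test.* Let $\mathcal J=\{i:|\log\lambda_i|\le\gamma\}$ and $n=\#\mathcal J\ge D-r$. For an absolute constant $M$ chosen below, put
$$f(x)=\min\{\gamma^{-2}(x-1-n/N)^2,\ M^2\}.$$
Suppose that the data have covariance $\Gamma\in\mathcal G_t'\cup\{\Lambda\}$. Denote principal submatrices by the subscript $\mathcal J$, and put $\Delta=\Gamma_{\mathcal J}-I$. Then $\|\Delta\|\le C\gamma$. We record four facts.

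First, $0\le f\le M^2$ and $f$ has total variation $2M^2$. Cauchy interlacing therefore gives $|\operatorname{tr}f(S)-\operatorname{tr}f(S_{\mathcal J})|\le3M^2r$.

Second, the Wishart second moments give
$$\gamma^{-2}E\big|S_{\mathcal J}-(1+n/N)I\big|^2=\mu+\frac{|\Delta|^2}{\gamma^2}+\frac{(\operatorname{tr}\Delta)^2+\operatorname{tr}\Gamma_{\mathcal J}^2}{D},$$
where $\mu=(n^2+n^3/N)/D$ does not depend on $\Gamma$. The right side is at most $\mu+C(r+1)$ for $\Gamma=\Lambda$. It is at least $\mu+c(t-2-r)$ for $\Gamma\in\mathcal G_t'$.

Third, put $\zeta=\gamma^{-1}\|S_{\mathcal J}-(1+n/N)I\|$. Then $\zeta\le C(1+\gamma^{-1}\|W-I\|)$, where $W=\Gamma^{-1/2}S\Gamma^{-1/2}$. The last expectation differs from $E\operatorname{tr}f(S_{\mathcal J})$ by at most $nE[\zeta^21_{\zeta>M}]$. By (A.1), we can fix $M$ so that this is at most $CDe^{-D}\le C$.

Fourth, $x\mapsto f(x^2)$ is $(C/\gamma)$-Lipschitz. The eigenvalues of $S_{\mathcal J}$ are the squared singular values of $N^{-1/2}\Gamma_{\mathcal J}^{1/2}Z$, with $Z$ standard Gaussian. By Mirsky's inequality, $\operatorname{tr}f(S_{\mathcal J})$ is a Lipschitz function of $Z$ with constant $C\gamma^{-1}\sqrt{n/N}\le C$. By Gaussian concentration, it deviates from its mean by $u$ in a given direction with probability at most $e^{-cu^2}$.

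Let $\mathcal E_t=\{\operatorname{tr}f(S)\le\mu+c_1t\}$, with $c_1$ a small absolute constant. The four facts show that, for $t\ge C(r+1)$,
$$\int_{\mathcal E_t^c}p_\Lambda\le e^{-ct^2},\qquad\int_{\mathcal E_t}p_\Gamma\le e^{-ct^2}\quad(\Gamma\in\mathcal G_t'). \tag{A.8}$$
Here we used that an event determined by the sample eigenvalues has the same probability under $\mathcal N(0,\Gamma)$ as under $p_\Gamma$.

*Step 4: summation.* Fix a cell. Let $\tilde p_\Gamma$ be the Gaussian density averaged only over rotations of the coordinates outside $\mathcal I$. Then $p_\Gamma(X)=\int\tilde p_\Gamma(V^TX)\,dV$. Since $\mathcal E_t$ is rotation invariant,
$$\int_{\mathcal E_t}\sup_{\rm cell}p_\Gamma\le\int_{\mathcal E_t}\sup_{\rm cell}\tilde p_\Gamma=E_0\Big[\varphi\sup_BL_B\Big].$$
Here $\varphi(Z)$ is the probability of $\mathcal E_t$ when the coordinates outside $\mathcal I$ equal $\sqrt\tau Z$ and the others are drawn from $\mathcal N(0,\Gamma'_{\mathcal I})$.

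We have $E_0[\varphi L_B]=\int_{\mathcal E_t}p_\Gamma$. By (A.8) and Lemma A2 with $s=4t$, the cell contributes at most $e^{Ct-ct^2}$. A cell in which $\mathcal I$ contains all indices is a single point, and (A.8) bounds it directly. By (A.7),
$$P(\hat\Lambda\in\mathcal G_t)\le e^{-ct^2}+e^{Ct\log D-ct^2}\le2e^{-ct^2/2}\qquad\text{for }t\ge t_0:=C(r+\log D).$$
Summing over $t=2^jt_0$ gives $E[\nu(\hat\Lambda)1_\Omega]\le t_0+C$. Together with (A.4) and (A.6), this proves the upper bound. ∎

### Proof of the lower bound in Theorem 2

We keep the normalization (A.4) and put $\mathcal R=NE|\hat W-I|^2$.

*Step 1: the term $\Phi$.* We show, by a Cramér–Rao argument, that every orthogonally equivariant estimator satisfies
$$\mathcal R\ge\Phi/32. \tag{A.9}$$
We may assume that $\mathcal R<\infty$. Equivariance under sign changes gives $E\hat\Sigma=\operatorname{diag}(\mu_i)$. Write $\mu_i=\lambda_i(1+b_i)$.

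Let $\lambda_i>\lambda_j$. A rotation of $\Lambda$ in the $(i,j)$ plane rotates $E\hat\Sigma$ in the same way. Differentiating at the zero angle gives
$$\mu_i-\mu_j=N(\lambda_i-\lambda_j)E[\hat W_{ij}W_{ij}].$$
Put $\rho=1-\lambda_j/\lambda_i$. Since $EW_{ij}^2=1/N$,
$$\big(NE\hat W_{ij}^2\big)^{1/2}\ge\frac{\mu_i-\mu_j}{\lambda_i-\lambda_j}\ge1-\frac{|b_i|+|b_j|}{\rho}.$$
Thus either $NE\hat W_{ij}^2\ge1/4$ or $b_i^2+b_j^2\ge\rho^2/8$. Moreover, $\rho\ge\frac12\min\{1,\log(\lambda_i/\lambda_j)\}$, $\gamma\le1$, and
$$\mathcal R\ge\sum_{i<j}\big[2NE\hat W_{ij}^2+\gamma^{-2}(b_i^2+b_j^2)\big].$$
This proves (A.9).

*Step 2: the term $D$.* We show that $\mathcal R\ge cD$ for the full estimator. By (A.9), we may assume that $\Phi<\eta D$, where the absolute constant $\eta<1/2$ is chosen below. Then $r<1$. Hence $e^{-1}\le\lambda_i\le e$ and $N|\Lambda-I|^2\le C\eta D$.

Put $v(M)=|M-(\operatorname{tr}M/D)I|^2$. Proposition 1(ii) and (iii) give
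$$(1+1/N)\,v(\hat\Sigma)\ge\Xi:=\operatorname{tr}S^2-\frac{N+D+1}{ND}(\operatorname{tr}S)^2.$$
The Wishart moments give
$$E\Xi=(1+1/N)\,v(\Lambda)-\frac{2(N+D+1)}{N^2D}\operatorname{tr}\Lambda^2\ge-\frac CN.$$

The variable $\Xi$ is a polynomial of degree four in the standardized observations $z_{ik}$. For $i<j$ and $k<l$, the monomial $z_{ik}z_{jk}z_{il}z_{jl}$ has coefficient $4\lambda_i\lambda_j/N^2$ and is orthogonal to all other monomials in $\Xi$. Hence $\operatorname{Var}\Xi\ge cD^2/N^2$.

The $L^1$ and $L^2$ norms of Gaussian polynomials of degree at most four are equivalent, with absolute constants [20, Chapter 5]. Therefore
$$E\max\{\Xi,0\}\ge\tfrac12E|\Xi-E\Xi|-C/N\ge(cD-C)/N.$$
Since $0\le v(\hat\Sigma)\le2v(\Lambda)+2|\hat\Sigma-\Lambda|^2$, we obtain $\mathcal R\ge cD-C-C\eta D$, with constants independent of $\eta$. Choosing $\eta$ small settles all $D$ above an absolute constant.

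For the remaining $D$, the identity $\operatorname{tr}\hat\Sigma=\operatorname{tr}S$ gives $NE|\hat\Sigma-\Lambda|^2\ge N\operatorname{Var}(\operatorname{tr}S)/D\ge2e^{-2}$, which suffices.

*Step 3: return to Stein's loss.* We have $(z-1)^2\le2\max\{1,z\}\psi(z)$ and $\|\hat W\|\le e^K\|W\|$. Thus, for $M\ge1$,
$$c(D+\Phi)\le\mathcal R\le CM\kappa_N+CND\,E\big[\|W\|^21_{\|W\|>M}\big].$$
By (A.1), the last term tends to zero as $M\to\infty$, uniformly in $N\ge2D$. A large absolute $M$ completes the proof. ∎

### Proof of Theorem 3

In this proof, implied constants may depend on $D$ and $H$.

*Properties of the maximizers.* Maximizers of $F(Y,\cdot)$ on $\mathcal C$ exist because $F(Y,h)\le|Y||h|-|h|^2/2$. Let $h$ be one, and give $V$ the density proportional to $e^{\langle Y,VhV^T\rangle}$.

In the full case, $h$ is also a maximizer over all of $\mathcal H$, so $h=E[V^TYV]$. In the spiked case, $h=bP_{e_1}$ and $(1-1/D)b=E(V^TYV)_{11}$, which also holds when $b=0$. In both cases,
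$$\|h\|\le\|Y\|,\qquad|h|^2=E\langle Y,VhV^T\rangle. \tag{A.10}$$
If $h\neq0$, the matrix $VhV^T$ is not almost surely constant. Hence (A.10) gives $|h|<|Y|$ whenever $Y\ne0$.

Fix $Y$ and define, for $\tau>0$,
$$\phi(\tau)=\max_{h\in\mathcal C}F(\sqrt\tau\,Y,h)=\max_{k\in\mathcal C}\Big[\log\int e^{\tau\langle Y,VkV^T\rangle}dV-\frac{\tau|k|^2}2\Big].$$
The bracket is convex in $\tau$. At a maximizer $k=h/\sqrt\tau$, its derivative in $\tau$ is $|k|^2/2$ by (A.10). Thus $\phi$ is convex and $|k|^2/2$ is a subgradient.

It follows that $|h|/|Y|$ is nondecreasing along each ray in $\mathcal H$, for any choice of maximizers. It also follows that all maximizers have the same norm, except at countably many points of each ray. In the spiked case the norm determines $h$, which proves uniqueness almost everywhere.

*Proof of (i).* Let $S=I+\varepsilon Y$. By Proposition 1(ii), $\hat\Lambda=I+\varepsilon h_\varepsilon$, where $h_\varepsilon$ is the lexicographically largest maximizer on $\{h\in\mathcal C:\|h\|\le\|Y\|\}$ of
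$$F_\varepsilon(h)=\log\int\exp\Big\{-\varepsilon^{-2}\Big[\log\det(I+\varepsilon h)+\operatorname{tr}\big((I+\varepsilon VhV^T)^{-1}(I+\varepsilon Y)\big)-D\Big]\Big\}dV.$$
The square bracket equals $\varepsilon^2(|h|^2/2-\langle Y,VhV^T\rangle)+O(\varepsilon^3)$. Thus $F_\varepsilon(h)$ is jointly real analytic for small $|\varepsilon|$ and bounded $h$, and $F_0=F(Y,\cdot)$.

We use the monotonicity theorem for the o-minimal structure $\mathbb R_{\rm an}$ [21]. It states that a function of one real variable, defined by a first-order formula from polynomials and real analytic functions restricted to compact boxes, is monotone on each interval of some finite partition of its domain. Each entry of $h_\varepsilon$ is such a function of small real $\varepsilon>0$, and it is bounded. Hence $h_\varepsilon$ converges as $\varepsilon\downarrow0$. By uniform convergence and (A.10), the limit maximizes $F(Y,\cdot)$ on $\mathcal C$. So $\delta$ exists, and it is measurable and equivariant.

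Now let $\Sigma_N=I+\varepsilon H_N$, and write $S=(1+\varepsilon\xi_N/\sqrt D)(I+\varepsilon Y_N)$ with $Y_N\in\mathcal H$. By the Wishart density and Stirling's formula, the density of $(\xi_N,Y_N)$ converges pointwise to that of $(\xi,H+G)$, where $\xi$ is standard normal and independent of $G$. By Scheffé's lemma, the convergence holds in total variation.

At almost every fixed $(\xi,Y)$, scale equivariance and Taylor's theorem give
$$N\cdot\mathrm{KL}\to\tfrac12\xi^2+\tfrac12|\delta(Y)-H|^2.$$
Hence $N\cdot\mathrm{KL}$ converges in distribution. Proposition 1(ii) gives $\|\log\hat W\|\le\|\log W\|+O(\varepsilon)$ and $\|\hat W\|=O(\|W\|)$. By (A.1) and (A.5), $N\cdot\mathrm{KL}$ is bounded in $L^2$. This proves (4).

*Proof of (ii).* A change of measure gives
$$2\kappa(H)-1=E\big[|\delta(G)-H|^2e^{\langle H,G\rangle-|H|^2/2}\big].$$
This is real analytic because $|\delta(G)|\le|G|$. It is also conjugation invariant. Its linear term therefore vanishes, and its quadratic term is a multiple $2\beta|H|^2$ of $|H|^2$. Taking the Laplacian at $H=0$ and writing $\delta=\delta(G)$, we get
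$$4q\beta=2q-4E\langle\delta,G\rangle+E\big[|\delta|^2(|G|^2-q)\big].$$

Reweight the law of $G$ by $|G|^2/q$. Under the new law, $|G|^2$ is $\chi^2_{q+2}$ and independent of the direction of $G$. We showed that $|\delta|^2/|G|^2$ is nondecreasing along rays. Chebyshev's association inequality then gives $E[|\delta|^2(|G|^2-q)]\ge2E|\delta|^2$. Hence $4q\beta\ge2E|G-\delta|^2$, which is positive because $|\delta|<|G|$.

*Localization for (iii) and (iv).* Let $Y=\theta H+G$, with $H=P_{e_1}$ in (iv). We write $\tilde O$ for a bound up to powers of $\log\theta$. The event $|G|>\log\theta$ has probability smaller than any power of $1/\theta$, and $|\delta(Y)|\le|Y|$. We may therefore carry out the expansions on $|G|\le\log\theta$ and evaluate their terms with untruncated Gaussian moments.

Let $y=\operatorname{diag}(y_1\ge\dots\ge y_D)$ contain the eigenvalues of $Y$. Let $y^*\in\mathcal C$ be the orthogonal projection of $y$ onto the span of $\mathcal C$. Since $\langle Y,VhV^T\rangle\le\langle y,h\rangle$,
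$$F(Y,h)\le\tfrac12|y^*|^2-\tfrac12|h-y^*|^2.$$
Restricting the integral to $|V-U|\le\theta^{-2}$ gives $F(Y,y^*)\ge\frac12|y^*|^2-O(\log\theta)$. Hence every maximizer satisfies $h=y^*+\tilde O(1)$.

It follows that $(y/\theta,h/\theta)$ stays in an arbitrarily small neighborhood of a fixed point. The Laplace expansions below, whose large parameter is $\theta^2$, are therefore uniform.

*Proof of (iii).* Stationarity gives $h_j=\sum_iy_iEV_{ij}^2$, where $V$ has density proportional to $\exp\sum_{i,j}y_ih_jV_{ij}^2$. The exponent is maximal exactly at the diagonal sign matrices, which contribute equally. In the coordinates $V=e^\omega$, with $\omega$ skew-symmetric, its quadratic part is
$$-\sum_{i<j}(y_i-y_j)(h_i-h_j)\omega_{ij}^2.$$
Laplace's method, as in [6], gives for $i\ne j$
$$EV_{ij}^2=\frac1{2(y_i-y_j)(h_i-h_j)}+O(\theta^{-4}).$$
Thus $h_j=y_j-\frac12\sum_{i\ne j}(h_j-h_i)^{-1}+O(\theta^{-3})$. In particular $h-y=O(\theta^{-1})$, so we may replace $h$ by $y$ in the sum. With $f(Y)=\sum_{i<j}\log(y_i-y_j)$, this reads
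$$\delta(Y)=Y-\tfrac12\nabla f(Y)+O(\theta^{-3}).$$

The gradient $\nabla f$ is homogeneous of degree $-1$. Expanding it around $\theta H$ gives
$$E|\delta(Y)-\theta H|^2=q-\Delta f(\theta H)+\tfrac14|\nabla f(\theta H)|^2+o(\theta^{-2}).$$
Put $f_i=\sum_{j\ne i}(y_i-y_j)^{-1}$ and $g=\sum_{i<j}(y_i-y_j)^{-2}$. Terms with three distinct indices cancel in $\sum_if_i^2$, so $|\nabla f|^2=2g$. The Laplacian of this function of the eigenvalues is
$$\Delta f=\sum_i\frac{\partial f_i}{\partial y_i}+\sum_{i<j}\frac{f_i-f_j}{y_i-y_j}=-2g+\sum_if_i^2=0.$$
This proves (5).

*Proof of (iv).* Put $m=D-1$ and $a=m/D=|P_{e_1}|^2$. We can write
$$Y+\frac xDI=\begin{pmatrix}x&w^T\\ w&Z\end{pmatrix}.$$
Here $x\sim\mathcal N(\theta,1/a)$, $w\sim\mathcal N(0,I_m/2)$, and $Z$ is standard Gaussian among the traceless symmetric $m\times m$ matrices. The three are independent.

The largest eigenvalue $\mu$ of the block matrix satisfies $\mu=x+w^T(\mu-Z)^{-1}w$. Hence
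$$y_1-ax=\mu-x=\frac{|w|^2}x+\frac{w^TZw}{x^2}+\tilde O(\theta^{-3}).$$
The angle $\alpha$ between its eigenvector $u$ and $e_1$ satisfies $\tan^2\alpha=w^T(\mu-Z)^{-2}w$. Hence
$$\sin^2\alpha=\frac{|w|^2}{x^2}+\frac{2w^TZw}{x^3}+\frac{3w^TZ^2w-3|w|^4}{x^4}+\tilde O(\theta^{-5}).$$

We have $\delta(Y)=bP_u$ with $ab=y_1-\sum_{j\ge2}(y_1-y_j)Ev_j^2$, where the unit vector $v$ has density proportional to $\exp[-b\sum_{j\ge2}(y_1-y_j)v_j^2]$. Laplace's method at $v=\pm e_1$ gives $Ev_j^2=1/(2b(y_1-y_j))+O(\theta^{-4})$. Thus $ab=y_1-m/(2b)+O(\theta^{-3})$, and
$$b=x+\frac{|w|^2-m/2}{ax}+\frac{w^TZw}{ax^2}+\tilde O(\theta^{-3}).$$

The required moments are $Ew^TZw=0$ and
$$E|w|^2=\frac m2,\qquad E|w|^4=\frac{m(m+2)}4,\qquad Ew^TZ^2w=\frac{(m-1)(m+2)}4.$$
On $|G|\le\log\theta$, the mean of $1/x$ is $\theta^{-1}+a^{-1}\theta^{-3}+o(\theta^{-3})$. Substitution gives
$$aE(b-\theta)^2=1+\frac D{2\theta^2}+o(\theta^{-2}),$$
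$$2\theta E[b\sin^2\alpha]=m+\frac{D-\frac32(m+2)+D}{\theta^2}+o(\theta^{-2})=m+\frac{D-3}{2\theta^2}+o(\theta^{-2}).$$
In the middle expression, the three terms of order $\theta^{-2}$ come respectively from the mean of $1/x$, the $x^{-4}$ term of $\sin^2\alpha$, and the $x^{-1}$ term of $b$.

Finally, $|bP_u-\theta P_{e_1}|^2=a(b-\theta)^2+2\theta b\sin^2\alpha$. Its mean is $D+(2D-3)/(2\theta^2)+o(\theta^{-2})$, which proves (6). ∎

### Proof of Corollary 4

By Theorem 3(ii), the curve is analytic and has positive derivative for small $\theta>0$. By (5) or (6), it exceeds its limit for all large $\theta$. It therefore attains its maximum at some $\theta_1>0$. This maximum is strictly larger than the values at $0$ and at some $\theta_2>\theta_1$. By (4), these two strict inequalities also hold for $\kappa_N$ when $N$ is large. ∎
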